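# A COMPUTATIONAL THRESHOLD FOR SPARSE AND LOW-RANK QUADRATIC QUANTILE REGRESSION UNDER HEREDITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider quadratic quantile regression on $p$ independent standard Gaussian covariates, of which $k$ are active. The coefficient matrix has bounded rank, and the interactions of each variable are bounded in norm by a constant times its main effect. Put $m=\min\{k^2,p\}$ and ignore logarithmic factors. Lasso or nuclear norm regularization gives the error $\sqrt{m/n}$, whereas exhaustive search gives $\sqrt{k/n}$. We ask when the faster rate can be attained efficiently, for error densities that are bounded above and, near the quantile, below. For Lipschitz densities the transition is at $n=m^{3/2}$. When $m\le n\le m^{3/2}$, no efficient statistical query algorithm improves on $\sqrt{m/n}$. For larger $n$, a polynomial-time procedure that also screens on heteroscedasticity attains $\sqrt{k/n}$. Without the Lipschitz condition, the lower bound extends to any fixed power of $m$, provided the heredity constant is large enough. Neither barrier is present in mean regression with a bounded signal and sub-exponential errors.

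*Key words and phrases:* Heteroscedasticity, interaction effects, matrix regression, statistical queries, strong heredity.

## 1. Introduction

A quantile regression model (Koenker and Bassett (1978)) specifies one conditional quantile and lets the rest of the error distribution vary with the covariates. Lu, Zhu and Lian (2023) extended it to sparse and low-rank coefficient matrices, with quadratic regression as the main application. Suppose there are $p$ covariates, $k$ are active, and the rank is bounded. Their error bound is then $\sqrt{m/n}$ up to a logarithm, where

$$m=\min\{k^2,p\}.$$

Such a matrix has only $O(k)$ free parameters, so there is room for improvement. Their paper closes by proposing to exploit strong heredity, under which an interaction requires its main effects.

Without heredity, an efficient improvement is not expected even for least squares. Oymak et al. (2015) gave worst-case lower bounds for combinations of norms, and Berthet and Rigollet (2013) related the analogous gap in sparse principal components to planted clique. Heredity offers a way around this difficulty. In mean regression with centered Gaussian covariates, main effects are orthogonal to interactions, so one can first find the active variables from a linear fit (Hao, Feng and Zhang (2018)). Minimax theory under heredity, for least squares and without a rank constraint, is given by She, Wang and Jiang (2018) and Ye and Yang (2019).

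We show that quantile regression behaves differently. The conditional density at the quantile reweights the covariates, and this can cancel the main effects in the score. The reweighting can itself be hard to detect. The table summarizes our results for standard Gaussian covariates, up to logarithmic factors. Upper bounds are attained in polynomial time, and "optimal" refers to efficient statistical query algorithms. Section 3 gives the full conditions.

| Model | Sample size | Error |
|---|---|---|
| Mean regression, bounded signal, sub-exponential errors | $n\gtrsim k$ | $\sqrt{k/n}$ |
| Lipschitz density, with value at the quantile free of the covariates | $n\gtrsim m$ | $\sqrt{k/n}$ |
| Lipschitz density | $m\lesssim n\lesssim m^{3/2}$ | $\sqrt{m/n}$, optimal |
| Lipschitz density | $n\gtrsim m^{3/2}$ | $\sqrt{k/n}$ |
| Bounded density, heredity constant large in terms of $\nu$ | $m\lesssim n\lesssim m^{\nu/2}$ | $\sqrt{m/n}$, optimal |

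For example, when $p\ge k^2$, the error falls from $k^{-1/2}$ to $k^{-1}$ as $n$ passes $k^3$. The rate of exhaustive search has no such jump and needs no smoothness of the density.

The closest lower bounds concern Gaussian single-index models. Damian et al. (2024) characterized the sample size at which efficient recovery of an index begins, and Chen et al. (2025) treated sparse indices. In our model efficient consistent estimation already begins near $n=m$. The threshold $m^{3/2}$ is a second, later transition, in the rate of convergence. We use their Hermite calculation, which goes back to Diakonikolas, Kane and Stewart (2017). Matching moments while preserving a sign constraint also appears for Massart noise in Diakonikolas et al. (2022). For linear regression, Diakonikolas et al. (2026) and Compton and Schramm (2026) proved statistical query bounds under contaminated responses and heteroscedastic noise, respectively. Our examples are correctly specified, and all their error densities lie within constant factors of one logistic density. To our knowledge, neither the threshold nor its dependence on smoothness has been identified before.

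Section 2 describes the model and the procedure, and Section 3 states the theorems. Section 4 constructs the hard examples, and Section 5 concludes. The remaining proofs follow in the Supplementary Material.

## 2. Quadratic Quantile Regression under Heredity

### 2.1. General model setup

We observe $n$ independent copies of $(\mathbf x,y)$, where

$$y=q(\mathbf x)+\varepsilon,\qquad q(\mathbf x)=\langle\mathbf B,\mathbf Z\rangle=\xi_0+\boldsymbol\xi^\top\mathbf x+\mathbf x^\top\boldsymbol\Theta\mathbf x. \tag{2.1}$$

Here $\mathbf Z=(1,\mathbf x^\top)^\top(1,\mathbf x^\top)$, and $\mathbf B$ is symmetric with indices $0,\dots,p$. We take $1\le k\le p$ and $p\ge2$. Let $\mathcal B$ be the class of matrices satisfying

$$\operatorname{rank}(\mathbf B)\le r,\qquad \|\boldsymbol\xi\|_0\le k,\qquad \|\boldsymbol\Theta_{j\cdot}\|_2\le A|\xi_j|\quad(1\le j\le p). \tag{2.2}$$

The last condition is a quantitative form of strong heredity. It is the Euclidean analogue of the constraint of Bien, Taylor and Tibshirani (2013).

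For a function $\delta$ of $\mathbf x\sim N(0,\mathbf I)$, write $\|\delta\|=(E\delta^2)^{1/2}$. It is convenient to center the squares, so put $\mathbf Z^\circ=\mathbf Z-\operatorname{diag}(0,\mathbf I)$. Then $q=\langle\mathbf B^\circ,\mathbf Z^\circ\rangle$, where $\mathbf B^\circ$ differs from $\mathbf B$ only in entry $(0,0)$. For symmetric $\boldsymbol\Delta$,

$$\|\boldsymbol\Delta\|_F\le\|\langle\boldsymbol\Delta,\mathbf Z^\circ\rangle\|\le\sqrt2\|\boldsymbol\Delta\|_F .$$

Any quadratic estimate $\hat q$ yields a matrix with $\|\widehat{\mathbf B}-\mathbf B\|_F\le C\sqrt r\,\|\hat q-q\|$. To obtain it, replace $\widehat{\boldsymbol\Theta}$ by its best rank-$r$ approximation and then undo the centering. We always make this conversion at the end.

The *restriction* of $q$ to a set $S$ of variables is $q_S=E(q\mid\mathbf x_S)$. Its centered matrix is a principal submatrix of $\mathbf B^\circ$, and (2.2) gives

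$$\|q-q_S\|\le(1+2A)\|\boldsymbol\xi_{S^c}\|_2. \tag{2.3}$$

A *penalized fit on $S$* minimizes

$$\frac1n\sum_{i=1}^n\rho_\tau(y_i-\langle\mathbf B',\mathbf Z_i^\circ\rangle)+\lambda\mathcal R(\mathbf B') \tag{2.4}$$

over symmetric $\mathbf B'$ supported on $(\{0\}\cup S)^2$. Here $\rho_\tau$ is the check loss, and $\mathcal R$ is the entrywise $\ell_1$ norm or the nuclear norm. The *pilot fit* uses all variables, with the $\ell_1$ norm if $k^2\le p$ and the nuclear norm otherwise. Apart from centering, it is a special case of the estimator of Lu, Zhu and Lian (2023).

### 2.2. Screening on main effects and heteroscedasticity

The procedure keeps a variable if it appears to have a main effect or if it influences the error density. We identify a quadratic $\delta$ with its coefficients in the orthonormal Hermite basis, of size $N=\binom{p+2}2$. Define the $p\times N$ matrix $\mathbf T(\mathbf x)$ by

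$$\mathbf T(\mathbf x)\delta=\mathbf x\,\delta(\mathbf x)-\nabla\delta(\mathbf x).$$

Let $\|\mathbf v\|_{(K)}$ be the Euclidean norm of the $K$ largest entries of $\mathbf v$ in absolute value, and let $\mathbf e_0=(1,0,\dots,0)^\top$.

**Algorithm 1.** Two-way screening.

**Input:** $k$, $r$, the constant $L$ of Section 3, and a small constant $h$. Put $K=\lceil k/h^2\rceil$. If $K\ge p$, return the nuclear norm fit on all variables.

1. Compute the pilot fit $\hat q_0$. For the remaining observations put $W_i=I\{|y_i-\hat q_0(\mathbf x_i)|\le h\}/(2h)$.
2. Let $\widehat{\boldsymbol\Sigma}$ be an average of $W_i\mathbf Z_i$. Minimize $\|\widehat{\boldsymbol\Sigma}\mathbf l-\mathbf e_0\|_{(K)}$ subject to $\|\mathbf l\|_2\le2L$ and $\|\mathbf l\|_1\le2L\sqrt K/h$. Put $\ell(\mathbf x)=(1,\mathbf x^\top)\mathbf l$.
3. Form two averages $\widehat{\mathbf M}_1,\widehat{\mathbf M}_2$ of $W_i\ell(\mathbf x_i)\mathbf T(\mathbf x_i)$.
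   - If $k^2\le p$, soft-threshold the entries of $\widehat{\mathbf M}_1$ at $hK^{-3/2}$. Let $\iota_j$ be the squared norm of row $j$.
   - If $k^2>p$, let $\mathbf V$ be the symmetric part of $\widehat{\mathbf M}_1\widehat{\mathbf M}_2^\top$. Let $\iota_j$ be the $j$th diagonal entry of the positive semidefinite part $(\mathbf V-h^2\mathbf I)_+$.
4. Let $\hat q$ be the restriction of $\hat q_0$ to the variables with the $k$ largest absolute main effects. For $t=\lceil\log_2n\rceil,\dots,2,1$:
   - With $\hat{\boldsymbol\xi}$ the main effects of $\hat q$, compute
   $$\tilde{\boldsymbol\xi}=\hat{\boldsymbol\xi}+\operatorname{average}\big[\ell(\mathbf x_i)\mathbf x_i(\tau-I\{y_i\le\hat q(\mathbf x_i)\})\big].$$
   - Let $S$ contain the indices of the $K$ largest $|\tilde\xi_j|$ and of the $K$ largest $\iota_j$. Replace $\hat q$ by the nuclear norm fit on $S$.

Every fit and every average uses a fresh subsample. The subsample size is $\lfloor n/8\rfloor$ in Steps 1–3 and $n_t=\lfloor n/(8t^2)\rfloor$ in round $t$. Penalty levels are specified in the proof. The procedure consists of matrix operations and $O(\log n)$ convex programs of polynomial size.

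## 3. Theoretical Properties

Our lower bounds use the statistical query (SQ) model of Feldman et al. (2017). An algorithm, which may be randomized and adaptive, submits functions $\phi(\mathbf x,y)\in[0,1]$. If $E\phi=u$, the oracle $\mathrm{VSTAT}(n)$ may return any number within

$$\max\{1/n,\sqrt{u(1-u)/n}\}$$

of $u$. This is the accuracy of an average of $n$ observations. Computation between queries is unrestricted, and an algorithm is efficient if it makes polynomially many queries.

We use the following conditions. The quantities $\tau\in(0,1)$, $r\ge1$, $A>0$ and $L\ge1$ are fixed. Constants $c,C>0$ may depend on them, but not on $k,p,n$.

C1. $\mathbf x\sim N(0,\mathbf I_p)$ and $\mathbf B\in\mathcal B$.

C2. $P(\varepsilon\le0\mid\mathbf x)=\tau$. The conditional error density satisfies $f(u\mid\mathbf x)\le L$ for all $u$, and $f(u\mid\mathbf x)\ge1/L$ for $|u|\le1/L$.

C3. $|f(u\mid\mathbf x)-f(u'\mid\mathbf x)|\le L|u-u'|$ for all $u,u'$.

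Conditions C2 and C3 are of the usual kind (Belloni and Chernozhukov (2011)). They allow the density to depend on all $p$ covariates, with no smoothness in $\mathbf x$. We first record three benchmarks, whose proofs use standard arguments.

**Proposition 1.** *Assume* C1. *Each statement holds with probability at least* $0.9$.

(i) *Under* C2, *if $n\ge Cm\log p$, a suitably tuned pilot fit has $\|\widehat{\mathbf B}-\mathbf B\|_F\le C\sqrt{m\log p/n}$.*

(ii) *Under* C2, *if $n\ge Ck\log p$, minimizing the check loss over all matrices of rank at most $r$ with at most $k$ active variables gives an error of at most $C\sqrt{k\log p/n}$.*

(iii) *Suppose instead that $E(\varepsilon\mid\mathbf x)=0$, $Ee^{|\varepsilon|/L}\le2$ and $\|\mathbf B\|_F\le1$. If $n\ge Ck\log^7(np)$, a polynomial-time estimator has an error of at most $C\sqrt{k\log p/n}$.*

The first theorem shows that efficient SQ algorithms cannot close the gap between (i) and (ii) over a long range of sample sizes.

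**Theorem 1.** *Consider either of the following settings.*

(a) *Conditions* C1–C3 *hold, $A>0$ is arbitrary, $L\ge L_0(A,\tau)$, and $\nu=3$.*

(b) *Conditions* C1–C2 *hold, $\nu\ge3$ is any fixed integer, $A\ge A_0(\nu)$, and $L\ge L_0(\tau)$.*

*There is $c=c(A,\nu,\tau)>0$ with the following property. Let $D\ge1$ be an integer and suppose*

$$m\le n\le c\,(\sqrt m/D)^\nu. \tag{3.1}$$

*For every algorithm making at most $e^D/10$ queries to $\mathrm{VSTAT}(n)$, there are a distribution in the model, with $\operatorname{rank}(\mathbf B)=1$, and a valid oracle such that*

$$2\|\widehat{\mathbf B}-\mathbf B\|_F\ge\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_2\ge\frac cD\sqrt{\frac mn}$$

*with probability at least $1/2$.*

*Moreover, there are a prior on such distributions, all with $\|\boldsymbol\xi\|_2\ge(c/D)\sqrt{m/n}$, and a law $P_0$ under which $y$ is independent of $\mathbf x$, such that*

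$$|E_{\rm prior}U-E_0U|\le0.1\,(\operatorname{Var}_0U)^{1/2}. \tag{3.2}$$

*Here $U$ is any sum of $P_0$-square-integrable functions that each depend on at most $D$ of the $n$ observations.*

Taking $D=\lceil\log^2p\rceil$ covers every polynomial number of queries for large $p$, at a logarithmic cost in the bounds. Inequality (3.2) is the corresponding low-degree bound for detection, in the samplewise form of Brennan et al. (2021). The second theorem shows that the barrier in (a) ends where (3.1) does.

**Theorem 2.** *Assume* C1–C3, *and let $h$ be a sufficiently small constant. If $n\ge Cm^{3/2}\log^7(np)$, then Algorithm 1 satisfies*

$$\|\widehat{\mathbf B}-\mathbf B\|_F\le C\sqrt{\frac{k\log p}n}$$

*with probability at least $0.9$.*

*If $f(0\mid\mathbf x)$ does not depend on $\mathbf x$, the same bound holds for $n\ge Cm\log^7(np)$, on replacing Steps 2 and 3 by $\ell=1/\operatorname{average}(W_i)$ and $\iota_j=0$.*

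**Remark 1.** Lu, Zhu and Lian (2023) suggest the hierarchical penalty of Zhao, Rocha and Yu (2009). Theorem 1 applies to that penalty, and to any other convex or nonconvex one, whenever the estimator is computed by an efficient SQ algorithm. In the range (3.1), such a modification can improve the worst-case rate only by logarithmic factors.

**Remark 2.** Theorem 1 concerns SQ algorithms and low-degree statistics, and is not a lower bound against all polynomial-time algorithms. Theorem 2 concerns ordinary computation from samples. We call the threshold sharp in this customary sense.

## 4. Least Favorable Examples

Put $a=1/(2A)$. For a $k$-sparse unit vector $\boldsymbol\beta$ and a small $\theta>0$, take

$$\mathbf B=\theta(a,\boldsymbol\beta^\top)^\top(a,\boldsymbol\beta^\top),\qquad q=q(z)=\theta(a+z)^2,\qquad z=\boldsymbol\beta^\top\mathbf x. \tag{4.1}$$

Then $\boldsymbol\xi=2a\theta\boldsymbol\beta$ and $\boldsymbol\Theta=\theta\boldsymbol\beta\boldsymbol\beta^\top$, so $\mathbf B\in\mathcal B$.

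To see where the exponent comes from, suppose the density at the quantile is $w(z)$. The linearized score for the main effect is $\theta E\{w(z)(z^3+2az^2+a^2z)\}$. It vanishes if the Gaussian law reweighted by $w$ has mean zero, variance one and third moment $-2a$. Such a reweighting is first visible in moments of order three. The next lemma makes the cancellation exact at every value of $y$.

Let $G(u)=\tau e^u/(1-\tau+\tau e^u)$ and $g=G'$. Then

$$G(0)=\tau,\qquad |g^{(j)}|\le C_jg,\qquad g(y-u)\le e^{|u|}g(y).$$

Write $H_j$ for the orthonormal Hermite polynomials. In this section, $E$ integrates over $z\sim N(0,1)$.

**Lemma 1.** *In either setting of Theorem 1, and for all $0<\theta\le\theta_0(A,\nu)$, there is a conditional density $\pi(y\mid z)$ with $\tau$th quantile $q(z)$ such that*

$$c\le\frac{\pi(y\mid z)}{g(y-q(z))}\le C, \tag{4.2}$$

$$E\{H_1(z)\pi(y\mid z)\}=0,\qquad |E\{H_j(z)\pi(y\mid z)\}|\le C\theta g(y)\quad(2\le j<\nu). \tag{4.3}$$

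*The constants depend only on $A$ and $\nu$. In setting* (a), *also $|\partial_y\pi|\le C$. In setting* (b), *the ratio in* (4.2) *lies in $[1/2,3/2]$.*

**Proof.** Let $\theta\le1/8$ and $\mu(y)=E\{zG(y-q(z))\}$. We have $E(zq)=2a\theta$ and $E(|z|q^2e^q)\le C\theta^2$. Taylor's theorem therefore gives, uniformly in $y$,

$$\mu^{(j)}(y)=-2a\theta g^{(j)}(y)+O(\theta^2)g(y),\qquad j=0,1,2. \tag{4.4}$$

The implied constant is absolute when $a\le1$.

*Setting (a).* We first find a bounded, compactly supported $v$ and $\gamma\in(0,1)$ with

$$1+v\ge\gamma,\qquad Ev=E(zv)=E(z^2v)=0,\qquad E(z^3v)=-2a. \tag{4.5}$$

Take a centered two-point variable with variance $1/2$ and third moment $-2a$. Add an independent centered uniform variable of variance $1/2$. The sum has a bounded, compactly supported density $p_0$, which is bounded below on some interval $I_0$. With $\varphi$ the normal density, put

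$$p_1=\gamma\varphi I\{|z|\le R\}+\varphi I\{|z|>R\}+p_0+P\,I\{z\in I_0\}.$$

Choose the cubic $P$ so that $p_1$ and $p_0$ have the same moments of orders $0,\dots,3$. This is possible because the Gram matrix of the monomials on $I_0$ is invertible. As $\gamma\to0$ and $R\to\infty$, we have $P\to0$, so eventually $p_0+P\ge0$ on $I_0$. Then $v=p_1/\varphi-1$ satisfies (4.5).

For a small constant $\sigma$, let $\Psi(y)=\sigma\tanh(y/\sigma)$, and suppose $\theta\le\sigma^2$. Since $|\Psi(u)-u|\le|u|^3/\sigma^2$, (4.5) gives

$$b:=E\{zv(z)\Psi(q(z))\}=-2a\theta+O(\theta^2).$$

By (4.4), $\mu^{(j)}/b=g^{(j)}+O(\theta)g$ for $j\le2$. Define

$$F(y\mid z)=G(y-q(z))+v(z)\{\Psi(y)-\Psi(q(z))\}\,\mu(y)/b .$$

This function has limits $0$ and $1$ at $\mp\infty$. It also satisfies $F(q(z)\mid z)=\tau$ and $E\{zF(y\mid z)\}=0$.

On the support of $v$ we have $q=O(\theta)$. Using $|\Psi|\le\sigma$, we obtain

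$$\pi(y\mid z):=\partial_yF(y\mid z)=g(y-q(z))\{1+v(z)\Psi'(y)+O(\sigma)\}.$$

Because $0\le\Psi'\le1$, we have $1+v\Psi'\ge\gamma$. Fixing $\sigma$ small enough makes $\pi$ a density satisfying (4.2). Differentiating again gives $|\partial_y\pi|\le C$.

The first part of (4.3) follows by differentiating $E(zF)=0$. For the second, use $E(H_2v)=0$, $E\{H_2v\Psi(q)\}=O(\theta)$ and

$$|E\{H_jg(y-q)\}|\le g(y)E(|H_j|qe^q)\le C_j\theta g(y),\qquad j\ge1. \tag{4.6}$$

*Setting (b).* Assume $\theta\le a\le1$. Choose bounded functions $\psi_1$ and $\psi_2$, supported on $[0,1]$ and $[3,4]$ respectively, with

$$E(\psi_iH_j)=I\{j=1\},\qquad 0\le j<\nu.$$

Polynomials restricted to these intervals suffice, again by invertibility of the Gram matrices. Let $\chi$ be smooth, zero on $(-\infty,4]$ and one on $[9,\infty)$. Define

$$F(y\mid z)=G(y-q(z))-\mu(y)\big[\chi(y/\theta)\psi_1(z)+\{1-\chi(y/\theta)\}\psi_2(z)\big].$$

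The bracket vanishes at $y=q(z)$, so $F(q(z)\mid z)=\tau$. By (4.4), $|\mu|+|\mu'|\le Ca\theta g$. Thus the $y$-derivative of the correction is at most $C_\nu a\,g(y)$ in absolute value.

The correction is supported on $0\le z\le4$, where $g(y)\le Cg(y-q(z))$. For $a$ small in terms of $\nu$, the function $\pi=\partial_yF$ is therefore a density with the stated ratio. Finally, (4.3) follows from the choice of $\psi_1,\psi_2$ and (4.6). $\square$

These examples satisfy C2, and in setting (a) also C3, once $L\ge L_0$. In setting (b) the density changes on the scale $\theta$ of the signal, which C3 would forbid.

## 5. Conclusion

For standard Gaussian covariates and bounded rank, the rate of Lu, Zhu and Lian (2023) remains optimal for efficient SQ algorithms, up to logarithms, well after consistent estimation becomes possible. This holds even under quantitative heredity. With a Lipschitz error density the obstruction ends at $n\approx m^{3/2}$, where the variables that drive the heteroscedasticity can be screened. Without smoothness, no single polynomial sample size suffices for all heredity constants.

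We have not optimized the logarithmic factors or the growth of $A_0(\nu)$. Growing rank and an unknown covariate distribution are also open.

## Supplementary Material

### S1. Proof of Theorem 1

Let $\boldsymbol\beta$ have a uniformly random support of size $k$, with independent entries $\pm k^{-1/2}$ on it. Put $\theta=c_0D^{-1}\sqrt{m/n}$ for a small constant $c_0$. By (3.1), $\theta\le c_0$, so Lemma 1 applies. Let $P_{\boldsymbol\beta}$ be the resulting law of $(\mathbf x,y)$. Under $P_0$, let $y$ be independent of $\mathbf x$, with density $\bar\pi(y)=E\pi(y\mid z)$.

*Correlations.* By (4.2), $\bar\pi\ge cg$ and $\Lambda_{\boldsymbol\beta}:=dP_{\boldsymbol\beta}/dP_0\le Ce^{q(z)}$. Hence $E_0\Lambda_{\boldsymbol\beta}^2\le C$. With $\varrho=\boldsymbol\beta^\top\boldsymbol\beta'$, we have

$$E\{H_i(\boldsymbol\beta^\top\mathbf x)H_j(\boldsymbol\beta'^\top\mathbf x)\}=\varrho^jI\{i=j\}.$$

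Expanding in Hermite polynomials for each $y$ gives

$$\Gamma(\varrho):=E_0(\Lambda_{\boldsymbol\beta}-1)(\Lambda_{\boldsymbol\beta'}-1)=\sum_{j\ge1}\varrho^j\int\frac{[E\{H_j(z)\pi(y\mid z)\}]^2}{\bar\pi(y)}\,dy .$$

The coefficients are nonnegative with bounded sum. By (4.3),

$$|\Gamma(\varrho)|\le C(\theta^2\varrho^2+|\varrho|^\nu). \tag{S1}$$

For independent $\boldsymbol\beta,\boldsymbol\beta'$, the variable $k\varrho$ is a sum of a hypergeometric number of random signs. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding (1963)). Hence

$$Ee^{uk\varrho}\le\exp\{(k^2/p)(\cosh u-1)\}.$$

Taking $u=\pm\sqrt m/k\in[-1,1]$ yields

$$Ee^{\sqrt m|\varrho|}\le2e. \tag{S2}$$

*One query.* Fix $\phi$, and put $u_0=E_0\phi$, $u=E_{\boldsymbol\beta}\phi$ and $s^2=\operatorname{Var}_0\phi$. If $|u-u_0|\le s/(2\sqrt n)$, then

$$4n|u-u_0|^2\le u_0(1-u_0)\le u(1-u)+|u-u_0|.$$

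In that case $u_0$ is a valid answer under $P_{\boldsymbol\beta}$.

Suppose $\mathcal E=\{\boldsymbol\beta:u-u_0>s/(2\sqrt n)\}$ has probability at least $e^{-D}$. Then $s>0$. Average the identity $u-u_0=E_0(\phi-u_0)(\Lambda_{\boldsymbol\beta}-1)$ over $\mathcal E$ and apply Cauchy–Schwarz to get

$$1/(4n)\le E\{\Gamma(\varrho)\mid\boldsymbol\beta,\boldsymbol\beta'\in\mathcal E\}.$$

By (S2), the conditional mean of $e^{\sqrt m|\varrho|}$ is at most $2e^{1+2D}$. The conditional $j$th moment of $\sqrt m|\varrho|$ is therefore at most $C_jD^j$. Now (S1) and (3.1) give $1/4\le C(c_0^2+c)$, which is false for small $c_0$ and $c$.

The same argument applies to negative deviations. Thus $u_0$ is a valid answer except on a set of prior probability at most $2e^{-D}$.

*All queries.* Let the oracle return $E_0\phi$ whenever this is valid. Fix the algorithm's random seed and consider the run in which every answer is $E_0\phi$. Its queries and its output $\hat{\boldsymbol\xi}$ do not depend on $\boldsymbol\beta$. With prior probability at least $4/5$, the actual run coincides with it.

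If $2a\theta\boldsymbol\beta$ and $2a\theta\boldsymbol\beta'$ are both at distance less than $a\theta$ from this output, then $\varrho>1/2$. Since $E\varrho^2=1/p$, the set of such $\boldsymbol\beta$ has probability at most $2/\sqrt p$. For small $c$, (3.1) forces $p\ge100$. Hence $\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_2\ge a\theta$ with probability at least $3/5$. Averaging over the seed gives a fixed $\boldsymbol\beta$ with this property.

*Low-degree statistics.* Expand the likelihood ratio $E_{\boldsymbol\beta}\prod_i\{1+(\Lambda_{\boldsymbol\beta}(\mathbf x_i,y_i)-1)\}$ over subsets of observations. The terms are orthogonal under $P_0$. Those involving more than $D$ observations are orthogonal to $U$. Therefore

$$|E_{\rm prior}U-E_0U|^2\le\operatorname{Var}_0(U)\sum_{j=1}^D\binom njE\,\Gamma(\varrho)^j .$$

By (S2), $E|\varrho|^i\le2e(i/\sqrt m)^i$. The $j$th summand is thus at most

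$$2e\{(Cn\theta^2D^2/m)^j+(CnD^\nu/m^{\nu/2})^j\}.$$

The sum is below $0.01$ for small $c_0$ and $c$, which proves (3.2). $\square$

### S2. Penalized fits and the proof of Proposition 1

We use two published inequalities. First, a polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_{L^j}\le(j-1)^{d/2}\|P\|$ for $j\ge2$ (hypercontractivity; Janson (1997)).

Second, let $\mathbf Y_i$ be i.i.d. $d_1\times d_2$ matrices with average $\bar{\mathbf Y}$, and put $v=\max\{\|E\mathbf Y\mathbf Y^\top\|_{op},\|E\mathbf Y^\top\mathbf Y\|_{op}\}$. Tropp (2016) gives

$$E\|\bar{\mathbf Y}-E\mathbf Y\|_{op}\le C\sqrt{\frac{v\log(d_1+d_2)}n}+\frac{C\log(d_1+d_2)}n\Big(E\max_i\|\mathbf Y_i\|_{op}^2\Big)^{1/2}. \tag{S3}$$

Let $\mathbf B^*$ be the centered matrix of $q_S$. Decomposability (Negahban et al. (2012)) gives

$$\mathcal R(\mathbf B^*+\boldsymbol\Delta)-\mathcal R(\mathbf B^*)\ge\mathcal R(\boldsymbol\Delta)-\kappa\|\boldsymbol\Delta\|_F,$$

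with $\kappa=2(k+1)$ for the $\ell_1$ norm and $\kappa=2\sqrt{2(r+1)}$ for the nuclear norm.

Let $\omega$ bound the expected dual norm of $n^{-1}\sum_i\epsilon_i\mathbf Z_i^\circ$ restricted to $\{0\}\cup S$, where the $\epsilon_i$ are independent signs. The entries of $\mathbf Z^\circ$ and its quadratic forms at unit vectors are uniformly sub-exponential. Bernstein's inequality, with a net of the sphere in the second case, allows

$$\omega=C\sqrt{\log p/n}\quad(\ell_1,\ n\ge\log p),\qquad \omega=C\sqrt{|S|/n}\quad(\text{nuclear},\ n\ge|S|).$$

**Lemma 2.** *Assume* C1–C2. *Let $0<\eta<1$, $\lambda=C\omega/\eta$ and $b=\|q-q_S\|$. If $b+\lambda\kappa\le c$, then with probability at least $1-\eta$ every minimizer of* (2.4) *satisfies $\|\hat q-q\|\le C(b+\lambda\kappa)$.*

**Proof.** The excess population loss of $q+\delta$ is

$$E\int_0^{\delta(\mathbf x)}\{P(\varepsilon\le u\mid\mathbf x)-\tau\}\,du.$$

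By C2, it is at most $L\|\delta\|^2/2$ and at least $cE\min(\delta^2,|\delta|)$. For quadratic $\delta$ with $\|\delta\|\le1$, the latter is at least $c\|\delta\|^2$, by hypercontractivity and the Paley–Zygmund inequality.

Put $u=C_1(b+\lambda\kappa)$. Consider the convex set of admissible $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_F\le u$ and $\lambda\mathcal R(\boldsymbol\Delta)\le u^2$. On its boundary, the penalized population objective at $\mathbf B^*+\boldsymbol\Delta$ exceeds its value at $\mathbf B^*$ by at least

$$c\|\boldsymbol\Delta\|_F^2+\lambda\mathcal R(\boldsymbol\Delta)-Cb^2-\lambda\kappa u\ge c'u^2,$$

provided $C_1$ is large.

By symmetrization and contraction (Ledoux and Talagrand (1991)), the supremum over this set of the centered empirical loss difference has mean at most $4\omega u^2/\lambda$. With probability at least $1-\eta$, it is below $c'u^2/2$. Convexity then confines every minimizer to the set. $\square$

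**Proof of Proposition 1.** Part (i) is Lemma 2 with $b=0$.

For (ii), differences of centered matrices lie in the cone of matrices with rank at most $2r+1$ and at most $2k$ active variables. Apply the net argument together with a union bound over supports. On the part of this cone with $\|\boldsymbol\Delta\|_F=u$, the expected supremum of the centered loss difference is at most $Cu\sqrt{k\log p/n}$. The excess population loss there is at least $cu^2$. Take $u=C_1\sqrt{k\log p/n}$, and use Markov's inequality and convexity along rays.

For (iii), $y$ is sub-exponential, and

$$B^\circ_{00}=Ey,\qquad \boldsymbol\xi=E(y\mathbf x),\qquad 2\boldsymbol\Theta=E\{y(\mathbf x\mathbf x^\top-\mathbf I)\}.$$

Estimate the first two by averages over half of the sample. Inequality (S3), applied to diagonal matrices, bounds the maximal error by $C\sqrt{\log p/n}$. Thus the set $S$ of the $k$ largest estimated main effects has $\|\boldsymbol\xi_{S^c}\|_2\le C\sqrt{k\log p/n}$.

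Estimate $\boldsymbol\Theta_{SS}$ from the other half. In (S3), $v\le Ck$ and the maximal term is at most $Ck\log^2n$. The operator norm error is therefore at most $C\sqrt{k\log p/n}$. Truncating to rank $r$ and applying (2.3) completes the proof. $\square$

### S3. Proof of Theorem 2

In this section $C$ does not depend on $h$, whereas $C_h$ may. We choose $h$ first and the constant in the sample size condition afterward. Each step is analyzed conditionally on the earlier subsamples.

Put $\eta=1/200$. We allow failure probability $\eta$ for each of the at most five random bounds used in Steps 1–3, and $\eta/t^2$ for each of the two bounds in round $t$. The total is below $0.1$. These probabilities determine the penalty levels through Lemma 2. The case $K\ge p$ follows directly from that lemma, so assume $K<p$.

**Step 1: the weights.** By Lemma 2, $\|\hat q_0-q\|$ is at most an arbitrarily small constant multiple of $h$. Put $f_0(\mathbf x)=f(0\mid\mathbf x)$ and $w(\mathbf x)=E(W\mid\mathbf x)$. Then $0\le w\le L$, and C3 gives $|w-f_0|\le L(h+|\hat q_0-q|)$. Hence

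$$\|w-f_0\|_{L^4}\le Ch. \tag{S4}$$

Since $E\mathbf Z=\mathbf I$ and $f_0\ge1/L$, the eigenvalues of $\boldsymbol\Sigma=E(w\mathbf Z)$ lie in $[1/(2L),L]$ for small $h$.

**Step 2: the multiplier.** This step adapts the approximate inversion of Javanmard and Montanari (2014). Let $\mathbf l^*$ minimize $\mathbf l^\top\boldsymbol\Sigma\mathbf l/2-l_0+hK^{-1/2}\|\mathbf l\|_1$. Its optimality conditions give

$$\|\boldsymbol\Sigma\mathbf l^*-\mathbf e_0\|_\infty\le hK^{-1/2},\qquad \mathbf l^{*\top}\boldsymbol\Sigma\mathbf l^*+hK^{-1/2}\|\mathbf l^*\|_1=l_0^* .$$

The identity shows that $\mathbf l^*$ is feasible in Step 2. Uniformly over feasible $\mathbf l$,

$$\|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf l\|_{(K)}\le2L\min\big\{(K/h)\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max},\ \|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{op}\big\}.$$

The Bernstein bounds used in S2 make this at most $h$ when $n\ge C_hm\log p$. The computed vector therefore satisfies

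$$\|\boldsymbol\Sigma\mathbf l-\mathbf e_0\|_{(K)}\le Ch,\qquad\|\ell\|\le2L. \tag{S5}$$

**Step 3: the influence scores.** Put $\mathbf M=E(w\ell\mathbf T)$. In multi-index notation, $T_{j,\alpha}=\sqrt{\alpha_j+1}\,H_{\alpha+e_j}$. Bessel's inequality gives

$$\|\mathbf M\|_F^2=\sum_{1\le|\alpha|\le3}|\alpha|\,\{E(w\ell H_\alpha)\}^2\le3\operatorname{Var}(w\ell)\le C. \tag{S6}$$

This dimension-free bound is why only a few variables need to be kept for their effect on the density.

We claim that, for every set $J'$ with $|J'|\le k$ and every quadratic $\delta$ in at most $3K$ variables,

$$\sum_{j=1}^p\iota_j\le C,\qquad \|(\mathbf M\delta)_{J'}\|_2^2\le C\Big(h^2+\sum_{j\in J'}\iota_j\Big)\|\delta\|^2. \tag{S7}$$

Write $\mathbf X=W\ell\mathbf T$. For a unit vector $\mathbf u$ and any quadratic $\delta$, rotation invariance and the formula for $T_{j,\alpha}$ give $\|\mathbf u^\top\mathbf T\delta\|\le\sqrt3\|\delta\|$. Since $W\le1/(2h)$, hypercontractivity yields

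$$\|\mathbf u^\top\mathbf X\delta\|_{L^j}\le C_hj^2\|\delta\|,\qquad j\ge2. \tag{S8}$$

*Case $k^2\le p$.* By (S8), symmetrization and Khintchine's inequality, each entry of $\widehat{\mathbf M}_1-\mathbf M$ has $L^j$ norm at most $C_hj^{5/2}/\sqrt n$. Take $j\asymp\log(np)$. The sample size condition then gives $\|\widehat{\mathbf M}_1-\mathbf M\|_{\max}\le hK^{-3/2}$.

The thresholded matrix $\widetilde{\mathbf M}$ is thus dominated entrywise by $\mathbf M$ in absolute value. Together with (S6), this proves the first claim. Since $\delta$ has at most $CK^2$ nonzero coefficients,

$$\|((\mathbf M-\widetilde{\mathbf M})\delta)_{J'}\|_2\le\sqrt k\cdot2hK^{-3/2}\cdot CK\|\delta\|\le Ch\|\delta\|.$$

Cauchy–Schwarz on the rows of $\widetilde{\mathbf M}$ proves the second claim.

*Case $k^2>p$.* Fix a $d\times N$ matrix $\mathbf F$ with $d\in\{p,N\}$, and put $\mathbf Y=\mathbf X\mathbf F^\top$. Summing (S8) over coordinates gives

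$$\|E\mathbf Y\mathbf Y^\top\|_{op}\le C_hd\|\mathbf F\|_{op}^2,\qquad \|E\mathbf Y^\top\mathbf Y\|_{op}\le C_hp\|\mathbf F\|_{op}^2,$$

and $(E\|\mathbf Y\|_F^j)^{1/j}\le C_hj^2\sqrt{pd}\,\|\mathbf F\|_{op}$. As $n\ge p$, (S3) implies

$$E\|(\widehat{\mathbf M}_i-\mathbf M)\mathbf F^\top\|_{op}\le C_h\log^3(np)\sqrt{d/n}\,\|\mathbf F\|_{op}.$$

Apply this with $(i,\mathbf F)=(2,\mathbf I_N)$, with $(2,\mathbf M)$, and conditionally with $(1,\widehat{\mathbf M}_2)$. The decomposition

$$\widehat{\mathbf M}_1\widehat{\mathbf M}_2^\top-\mathbf M\mathbf M^\top=(\widehat{\mathbf M}_1-\mathbf M)\widehat{\mathbf M}_2^\top+\mathbf M(\widehat{\mathbf M}_2-\mathbf M)^\top$$

then gives

$$\|\mathbf V-\mathbf M\mathbf M^\top\|_{op}\le C_h\Big\{\log^3(np)\sqrt{\frac pn}+\log^6(np)\frac{p^{3/2}}n\Big\}\le h^2 .$$

Consequently,

$$\mathbf V-h^2\mathbf I\preceq\mathbf M\mathbf M^\top\preceq(\mathbf V-h^2\mathbf I)_++2h^2\mathbf I.$$

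The left inequality and monotonicity of eigenvalues give $\sum_j\iota_j\le\|\mathbf M\|_F^2$. The right inequality, restricted to $J'\times J'$, gives the second part of (S7).

*Constant $f_0$.* For $n\ge C_h$, the average of the $W_i$ is $f_0+O(h)$. The constant multiplier therefore satisfies $\|w\ell-1\|\le Ch$. This implies (S5), and (S6) gives $\|\mathbf M\|_F\le Ch$. Thus (S7) holds with $\iota_j=0$. The rest of the proof uses only (S4)–(S7) and $n\ge C_hm\log^7(np)$.

**Step 4: one round.** Suppose $\hat q$ involves at most $2K$ variables. Put $\delta=q-\hat q$ and $e=\|\delta\|$, and assume $e\le h$. By C3,

$$E(\tau-I\{y\le\hat q\}\mid\mathbf x)=f_0\delta+O(\delta^2).$$

Test against unit vectors, and use Hölder's inequality, hypercontractivity and (S4). This shows that $E\tilde{\boldsymbol\xi}-\hat{\boldsymbol\xi}$ differs from $E(w\ell\mathbf x\delta)$ by at most $Che$ in Euclidean norm. By the definition of $\mathbf T$,

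$$E(w\ell\mathbf x\delta)=\mathbf M\delta+E(w\ell\nabla\delta).$$

Now $\nabla\delta=\mathbf Q(1,\mathbf x^\top)^\top$, where $\mathbf Q=[\boldsymbol\xi-\hat{\boldsymbol\xi},\,2(\boldsymbol\Theta-\widehat{\boldsymbol\Theta})]$. This matrix has at most $3K+1$ nonzero columns and $\|\mathbf Q\|_F\le\sqrt2e$. By (S5), $E(w\ell\nabla\delta)=\mathbf Q\boldsymbol\Sigma\mathbf l$ is within $Che$ of $\boldsymbol\xi-\hat{\boldsymbol\xi}$.

The variables $\ell x_j$ are uniformly sub-exponential, so Bernstein's and Markov's inequalities control the sampling error. Altogether,

$$\tilde{\boldsymbol\xi}=\boldsymbol\xi+\mathbf M\delta+\boldsymbol\zeta+\boldsymbol\zeta',\qquad\|\boldsymbol\zeta\|_2\le Che,\qquad\|\boldsymbol\zeta'\|_\infty\le\sigma_t:=Ct^3\sqrt{\frac{\log p}n}. \tag{S9}$$

Let $J'$ be the set of active variables omitted from the new set $S$. Each $j\in J'$ has $\iota_j\le C/K$. Since $k/K\le h^2$, (S7) gives

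$$\|(\mathbf M\delta)_{J'}\|_2\le Che.$$

At least $K/2$ of the $K$ largest entries of $|\tilde{\boldsymbol\xi}|$ belong to inactive variables. By (S6) and (S9), the smallest of these is at most $Ce/\sqrt K+\sigma_t$. Every omitted entry is no larger, so

$$\|\tilde{\boldsymbol\xi}_{J'}\|_2\le Che+\sqrt k\sigma_t.$$

Substituting both bounds into (S9) gives $\|\boldsymbol\xi_{S^c}\|_2\le Che+2\sqrt k\sigma_t$. By (2.3) and Lemma 2, the new fit has error

$$e'\le Che+C_ht^3\sqrt{k\log p/n}. \tag{S10}$$

Choose $h$ so small that $Ch\le1/2$. The sample size condition makes the second term at most $h/2$ in every round. Thus the smallness requirement of Lemma 2 holds for small $h$, and $e'\le h$.

**Initialization and conclusion.** Let $S_0$ index the $k$ largest pilot main effects. Pair each omitted active variable with a distinct selected inactive one. This gives $\|\boldsymbol\xi_{S_0^c}\|_2\le2\|\hat q_0-q\|$. Restriction is an orthogonal projection, so (2.3) bounds the starting error by $C\|\hat q_0-q\|\le h$.

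Iterating (S10) down to $t=1$ yields

$$\|\hat q-q\|\le\frac hn+C_h\sqrt{\frac{k\log p}n}\sum_{t\ge1}2^{1-t}t^3\le C_h\sqrt{\frac{k\log p}n}.$$

The conversion in Section 2.1 gives the Frobenius bound. $\square$
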